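# STOCHASTIC PROGRAMMING WITH RECOURSE. EXTREMAL DISTRIBUTIONS INDEPENDENT OF THE DECISION

Claude

*Autonomous unpublished manuscript*

For stochastic linear programs with complete fixed recourse and random right-hand sides, we ask when the worst expected recourse cost over a moment class is the expected cost under one distribution, for all tenders at once. The Hodges–Lehmann rule is then contamination by a fixed distribution. For prescribed marginal means and variances, such a distribution, not required to lie in the class, exists for every choice of variances if and only if the dual polytope is a product of an order polytope and standard triangles, up to affine changes of single coordinates and redundant coordinates. For the maximum of $k$ discrepancies and any given positive variances, it exists if and only if $k\le3$. The question is also answered when existence is required for every covariance matrix, and, within the class, for distributions on a box with the mean at its centre.

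*Key words*: Stochastic Programming, Contamination, Minimax Approach, Moment Problem, Order Polytope.

Consider a stochastic linear program whose right-hand side $b\in\mathbb R^m$ has distribution $F$ with finite mean:

$$\text{maximize}\quad f(x;F)=E_F\{c^Tx-Q(Ax-b)\}\quad\text{on the set }\mathcal X\subset\mathbb R^n, \tag{1}$$

where

$$Q(\eta)=\min\{q^Tw: Ww=\eta,\ w\ge0\}=\max_{\pi\in D}\pi^T\eta,\qquad D=\{\pi: W^T\pi\le q\}.$$

We assume that $Q$ is finite on $\mathbb R^m$, so that $D$ is a nonempty polytope. Every polytope arises in this way, and simple recourse corresponds to a box.

If $F$ is not fully trusted, one can specify a class $\mathcal G$ of competing distributions and apply the Hodges–Lehmann rule [5]

$$\max_{x\in\mathcal X}\Big[(1-t)f(x;F)+t\inf_{G\in\mathcal G}f(x;G)\Big],\qquad 0<t\le1. \tag{2}$$

Dupačová [3] ends her study of contaminated distributions by relating (2) to the program (1) for $(1-t)F+tG^*$, where $G^*$ is extremal in $\mathcal G$. Her two typical classes are

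$$\mathcal G_\sigma=\{G: E_Gb=\mu,\ \operatorname{var}_Gb_i=\sigma_i^2,\ 1\le i\le m\},$$

$$\mathcal G_I=\{G: E_Gb=\mu,\ P_G(b\in I)=1\},\qquad I=\mu+\prod_i[-h_i,h_i],\quad h>0 .$$

An extremal distribution, however, is extremal for a given $x$. A saddle-point argument can supply a contaminating distribution for one instance of (2) (cf. [14]), but that distribution may change with $c$, $F$ and $t$. We shall determine the recourse structures for which it can be chosen once and for all.

Put $y=Ax-\mu$, $\zeta=\mu-b$ and

$$U(y)=\sup_{G\in\mathcal G}E_GQ(y+\zeta).$$

An integrable random vector $Z$ will be called *universal* for $D$ and $\mathcal G$ if

$$EQ(y+Z)=U(y)\qquad\text{for all }y\in\mathbb R^m. \tag{3}$$

The distribution $G^*$ of $\mu-Z$ is not required to belong to $\mathcal G$. Under (3), the objective function in (2) equals $f(x;(1-t)F+tG^*)$, whatever $c$, $A$, $\mathcal X$, $F$ and $t$ are. Conversely, suppose that the two optimal values agree for $A$ the unit matrix, $\mathcal X=\mathbb R^m$, one pair $F,t$ and all $c$. Then two finite convex functions have the same conjugate, and (3) follows.

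For $m=1$ the answer is known. Scarf's bound [13] states that

$$\sup\{E(s+\xi)^+: E\xi=0,\ E\xi^2=\sigma^2\}=S_\sigma(s):=\tfrac12\big(s+\sqrt{s^2+\sigma^2}\big).$$

The maximizing distribution depends on $s$. Nevertheless $S_\sigma(s)=E(s+\sigma T)^+$, where $T$ has distribution function $S'$, $S:=S_1$; see [2, 11]. The variable $\sqrt2\,T$ has Student's distribution with two degrees of freedom. By summation, this covers simple recourse. For classes with bounded support, a common worst distribution is known to exist when the support is a simplex [9] or the cost is supermodular [8]; see also [17, Proposition 4.2].

When $Q(\eta)=\max_i\eta_i$, equation (3) asks whether the marginal moment model of discrete choice [12] is a random utility model. Models of this general type need not be random utility models [4], and obstructions with four alternatives are known for the logarithmic barrier [6] and the Tsallis entropy [7]. To our knowledge, no characterization of the recourse structures admitting (3) has been given.

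We shall write $\sim$ for equality in distribution, $e_i$ for unit vectors and $1_B$ for indicators. An *edge* $d$ of $D$ means the difference of two adjacent vertices, and $|d|_\sigma=\sum_i\sigma_i|d_i|$. By Jensen's inequality, $U$ does not change if the variances in $\mathcal G_\sigma$ are only bounded by $\sigma_i^2$. Direct calculation gives

$$\max_{P(B)=p}E(T1_B)=\sqrt{p(1-p)},\qquad S_\sigma(s)=\max_{0\le p\le1}\big\{ps+\sigma\sqrt{p(1-p)}\big\}. \tag{4}$$

The first maximum is attained at an upper tail event of $T$, and the second, for $\sigma>0$, at $p=S'_\sigma(s)$. The other basic facts are collected in a lemma. Its part (d) is known [1, 12].

**Lemma.** (a) *Let $\mathcal G$ be a class with mean $\mu$ and bounded second moments. If $Z$ is universal for $D$, then it is universal for every face of $D$, and $Z-EZ$ is universal too.*

(b) *If $Z$ is universal for $\mathcal G_\sigma$, $\sigma\ge0$, then $d^TZ\sim|d|_\sigma T$ for every edge $d$.*

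(c) *If a universal vector exists for all $\sigma>0$, then one exists for all $\sigma\ge0$.*

(d) *If all vertices of $D$ belong to $\{0,1\}^m$, then for $\mathcal G_\sigma$*

$$U(y)=\max_{p\in D}\Big\{p^Ty+\sum_i\sigma_i\sqrt{p_i(1-p_i)}\Big\}. \tag{5}$$

(e) *If $X_k\sim c_kT$ with $c_k>0$ for finitely many $k$, and $\sum X_k\sim(\sum c_k)T$, then the variables $X_k/c_k$ coincide almost surely.*

**Proof.** (a) Let the vector $a$ expose a face with support function $\tilde Q$. There are constants $C,\gamma>0$ such that

$$0\le Q(\lambda a+\eta)-\lambda Q(a)-\tilde Q(\eta)\le(C\|\eta\|-\lambda\gamma)^+,\qquad\lambda>0 .$$

As $\lambda\to\infty$, the expectation of the last term tends to zero for $\eta=y+Z$, and uniformly over $\mathcal G$ for $\eta=y+\zeta$. Thus (3) passes to $\tilde Q$. For a vertex $v$ this gives $v^TEZ=0$, so centring $Z$ does not change $EQ(y+Z)$.

(b) The standard deviation of $d^T\zeta$ is at most $|d|_\sigma$. Every centred distribution with this standard deviation is obtained by taking $\zeta_i=\pm\sigma_i\xi$ with the signs of $d$. Hence (a) gives $E(s+d^TZ)^+=S_{|d|_\sigma}(s)$ for all $s$, which determines the distribution.

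(c) Let $L$ be the linear span of the edges. Since $Q$ is linear along $L^\perp$, a centred universal vector may be replaced by its projection on $L$. By (b), these projections are uniformly integrable for bounded $\sigma$. Writing $\zeta_i=\sigma_i\xi_i$ shows that $U(y)$ is continuous in $\sigma$. We can therefore pass to a weak limit in (3).

(d) Let $\pi$ be a vertex maximizing $\pi^T(y+\zeta)$, and $p=E\pi$. The Cauchy–Schwarz inequality gives $E\pi_i\zeta_i\le\sigma_i\sqrt{p_i(1-p_i)}$. Conversely, for $p\in D$ take a random vertex $\pi$ with mean $p$. Put $\zeta_i=\sigma_i(\pi_i-p_i)/\sqrt{p_i(1-p_i)}$, or $\zeta_i=0$ if $p_i\in\{0,1\}$.

(e) Apply the strictly convex function $\sqrt{1+s^2}$ to the weighted mean of the $X_k/c_k$. Equality holds in expectation in Jensen's inequality, and hence almost surely.

**Remark 1.** From now on universal vectors are centred, so translations of $D$ do not affect them. As $T$ has infinite variance, part (b) shows that for $\sigma>0$ the distribution $G^*$ never belongs to $\mathcal G_\sigma$ unless $D$ is a point.

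Call two polytopes *equivalent* if one is obtained from the other by repeated use of these operations:

1. renumbering the coordinates, or replacing $\pi_i$ by $\gamma\pi_i+\delta$ with $\gamma\ne0$;
2. deleting or inserting a coordinate which, on the whole polytope, equals zero or equals another coordinate.

They preserve the property that a universal vector exists for all $\sigma>0$. Indeed, the first rescales $\zeta_i$ and adds a linear function to $Q$. If $\pi_i=\pi_j$ on $D$, then $Q$ depends on these two rows only through $\eta_i+\eta_j$, and the two variances combine into $(\sigma_i+\sigma_j)^2$.

For a finite partially ordered set $J$, the *order polytope* [15] is

$$\mathcal O(J)=\{\pi\in[0,1]^J:\pi_i\le\pi_j\text{ whenever }i\preceq j\}.$$

It describes simple recourse with unit penalties in which an excess in row $i$ may first be transferred, free of charge, to any row $j\succeq i$. Its vertices are the indicators of upper sets. We shall use the following fact:

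$$1_B\text{ is an edge if }B\subset J\text{ is order-convex and has a greatest element } j. \tag{6}$$

To see it, let $B^+$ be the upper set generated by $B$. The equations $\pi_i=0$ off $B^+$, $\pi_i=1$ on $B^+\setminus B$ and $\pi_i=\pi_j$ on $B$ define this edge. In particular, (6) applies to the intervals $[i,j]=\{k:i\preceq k\preceq j\}$.

Finally, let $\Delta_k=\{\pi\in\mathbb R^k_+:\sum\pi_i=1\}$, which corresponds to $Q(\eta)=\max_i\eta_i$.

**Theorem 1.** (a) *A universal vector for $D$ and $\mathcal G_\sigma$ exists for every $\sigma>0$ if and only if $D$ is equivalent to a product*

$$\mathcal O(J)\times\Delta_3\times\dots\times\Delta_3, \tag{7}$$

*in which $J$ may be empty and the triangles may be absent.*

(b) *For $D=\mathcal O(J)$ and $\sigma>0$, the vector $Z=T\sigma$ is universal. If the comparability graph of $J$ is connected, its distribution is the only universal one.*

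**Proof.** *Step 1: sufficiency and assertion* (b). Let $D=\mathcal O(J)$. For any random vertex $\pi$ with mean $p$, (4) gives

$$E\pi^T(y+T\sigma)\le p^Ty+\sum_i\sigma_i\sqrt{p_i(1-p_i)}.$$

For given $p\in D$, let $\pi_i$ be the indicator of the upper tail event of $T$ with probability $p_i$. Then $\pi$ is a vertex and equality holds. By (5), $T\sigma$ is universal.

If $Z$ is any universal vector, the edges $e_i$ give $Z_i\sim\sigma_iT$. The edges $1_{[i,j]}$ and part (e) of the Lemma then give $Z_i/\sigma_i=Z_j/\sigma_j$ for comparable $i,j$. This proves (b).

The triangle is treated, independently of the present theorem, in Theorem 2 below. Both $Q$ and (5) are additive over the factors of (7), so universal vectors for the factors can be joined arbitrarily.

In the remaining steps we assume that a universal vector exists for all $\sigma>0$, and hence for all $\sigma\ge0$.

*Step 2: each coordinate takes at most two values on the vertices.* Suppose that $\pi_i$ takes three or more, and let $Z$ be universal for $\sigma=e_i$. A vertex at the second lowest level of $\pi_i$ is adjacent to a vertex at the lowest level. After translating and dilating $D$, these two vertices are $d$ and $0$, with $d_i=1$. Every other vertex $u$ has $u_i=0$ or $u_i\ge1$, and some $u$ has $u_i>1$. By part (b) of the Lemma, $d^TZ\sim T$. Moreover $u^TZ=0$ whenever $u_i=0$, because the graph of the lowest face is connected and its edges have zero $i$th coordinate.

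Choose $a$ with $a^Td=0$ and $\beta_u:=-a^Tu>0$ for all other vertices $u$. Scale it so that

$$\max_u\,u_i(u_i-1)/\beta_u=1 .$$

Put

$$\psi(X)=Q(a+Xe_i)=\max\big\{X^+,\ \max_u(u_iX-\beta_u)\big\}.$$

Then $U(a+se_i)$ is the supremum of $E\psi(X)$ subject to $EX=s$ and $EX^2=r^2:=1+s^2$. The parabola $\phi_r(X)=(X+r)^2/(4r)$ majorizes $X^+$ and has expectation $S(s)$. Since

$$\max_X\{u_iX-\phi_r(X)\}=r\,u_i(u_i-1),$$

we have $\psi\le\phi_r$ if and only if $r\le1$.

Take $s=0$. Then $EQ(a+Z)=U(a)\le S(0)=E(d^TZ)^+$. As $Q(a+Z)\ge(d^TZ)^+$, these two variables are equal almost surely. Consequently, for $u_i\ge1$,

$$u^T(a-e_i+Z)\le(d^TZ)^+-1\le(d^TZ-1)^+,$$

while for $u_i=0$ the left-hand side equals $-\beta_u<0$. Therefore

$$U(a-e_i)=E(d^TZ-1)^+=S(-1). \tag{8}$$

Now take $s=-1$ and $r=\sqrt2$. There is a point $X_0$ with $\psi(X_0)>\phi_r(X_0)$. Give it a small mass $\varepsilon$, and place the remaining mass on two points symmetric about zero so that both moment conditions hold. Using $\psi\ge X^+$ at these two points, we get

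$$E\psi(X)\ge\tfrac12\Big(s-\varepsilon X_0+\sqrt{(1-\varepsilon)(r^2-\varepsilon X_0^2)}\Big)+\varepsilon\psi(X_0)
=S(s)+\varepsilon\,[\psi(X_0)-\phi_r(X_0)]+O(\varepsilon^2).$$

This contradicts (8).

Passing to an equivalent polytope, we may now assume that the vertices belong to $\{0,1\}^m$, that no coordinate is constant, and that none is an affine function of a single other one. We remain free to make *reflections* $\pi_i\mapsto1-\pi_i$.

*Step 3: for $i\ne j$, the product $d_id_j$ does not take both signs on the edges.* Suppose it does. Then all four faces $D_{\alpha\beta}=\{\pi\in D:\pi_i=\alpha,\ \pi_j=\beta\}$, $\alpha,\beta\in\{0,1\}$, are nonempty. Let $Z$ be universal for $\sigma=e_i+e_j$. By part (b) of the Lemma, $\pi^TZ$ has almost surely a common value $Y_{\alpha\beta}$ on $D_{\alpha\beta}$.

The face $\pi_j=0$ contains an edge joining $D_{00}$ to $D_{10}$, so $Y_{10}-Y_{00}\sim T$. In the same way,

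$$Y_{11}-Y_{10}\sim Y_{01}-Y_{00}\sim Y_{11}-Y_{01}\sim T.$$

The two supposed edges give $Y_{11}-Y_{00}\sim2T$ and $Y_{10}-Y_{01}\sim2T$. By part (e) of the Lemma, the first of these relations forces $Y_{10}=\frac12(Y_{00}+Y_{11})=Y_{01}$. This contradicts the second.

*Step 4: independent coordinates can be oriented.* Call a set $J$ of coordinates *independent* if they are linearly independent on the span of the edges. We claim:

$$\begin{gathered}\text{for every independent }J\text{ there are signs }\epsilon_i,\ i\in J,\text{ such that}\\ \epsilon_i\epsilon_jd_id_j\ge0\quad\text{for all }i,j\in J\text{ and all edges }d.\end{gathered} \tag{9}$$

We may take $J$ maximal. The projection $D_J$ of $D$ is then full-dimensional in $\mathbb R^J$, and $\pi=M\pi_J+\pi^0$ on $D$ for some $M$, $\pi^0$. If $Z$ is universal for $D$ and $\sigma=1_J$, then (3), restricted to vectors $y$ supported on $J$, says that $M^TZ$ is universal for $D_J$ with unit variances. The edges of $D_J$ are the projections of those of $D$. So we may assume for this step that $D$ is full-dimensional and $\sigma=(1,\dots,1)$.

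The set

$$O=\{y:(S'(y_1),\dots,S'(y_m))\in\operatorname{int}D\}$$

is open, and its projection on each axis is the whole line. By (4) and (5), $U(y)=\sum_iS(y_i)$ on $O$.

The gradient of $Q$ jumps by $d$ across the normal cone of the edge $d$. Hence, in the sense of distributions,

$$\nabla^2Q=\sum dd^T\omega_d, \tag{10}$$

where the sum has one term for each pair of adjacent vertices, and $\omega_d$ is $\|d\|^{-1}$ times the $(m-1)$-dimensional measure on the corresponding normal cone. By (3),

$$\nabla^2U=\sum dd^T\bar\omega_d,\qquad\bar\omega_d(B)=E\,\omega_d(B+Z).$$

The off-diagonal entries of $\nabla^2U$ vanish on $O$, and by Step 3 there is no cancellation in them. Thus $\bar\omega_d(O)=0$ for every edge with two or more nonzero coordinates.

The normal cones of the edges $\pm e_i$ are essentially disjoint subsets of the hyperplane $\eta_i=0$. For a product set $B_i\times B'\subset O$, with $B_i$ on the $i$th axis, the $i$th diagonal entry therefore gives

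$$\operatorname{vol}(B')\int_{B_i}S''(s)\,ds\le\operatorname{vol}(B')\,P(-Z_i\in B_i).$$

So the distribution of $-Z_i$ dominates the measure $S''(s)\,ds$ near every point. Both have total mass one, whence $Z_i\sim T$.

By parts (b) and (e) of the Lemma, for each edge $d$ the variables $d_iZ_i$ with $d_i\ne0$ coincide almost surely. Choose an outcome for which all these equalities hold and no $Z_i$ vanishes. The signs of its coordinates satisfy (9).

*Step 5: a maximal independent set carries an order polytope.* Fix such a set $J$. By (9), after reflections each edge of $D_J$ is nonnegative or nonpositive. We show that for vertices $u,v$ of $D_J$ the coordinatewise maximum $u\vee v$ is a vertex, by induction on the number of coordinates in which they differ.

This is clear if $v\le u$. Otherwise consider the face obtained by fixing the coordinates in which $u$ and $v$ agree. The vector $v-u$ has a positive coordinate and is a nonnegative combination of the edges of this face leaving $u$. One of these edges therefore leads to a vertex $u'\ne u$ with $u\le u'\le u\vee v$. The induction hypothesis applies to $u',v$, and $u'\vee v=u\vee v$. Minima are treated symmetrically.

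Define $i\preceq j$ if $\pi_i\le\pi_j$ on $D_J$. This is a partial order, and the least vertex with $\pi_i=1$ is the indicator of $\{j:j\succeq i\}$. Taking maxima, we obtain the indicators of all nonempty upper sets. The minimum of all vertices is $0$. Hence $D_J=\mathcal O(J)$.

*Step 6: the remaining coordinates.* Let $l\notin J$. On $D$ we have $\pi_l=c_0+\sum_{k\in C}c_k\pi_k$ with $C\subset J$, $c_k\ne0$ and $\operatorname{card}C\ge2$. By (6), applied to singletons, $c_k=\pm1$.

If $k,k'\in C$ were incomparable, let $B$ consist of the elements strictly above $k$ or $k'$. Then $B$, $B\cup\{k\}$, $B\cup\{k'\}$ and $B\cup\{k,k'\}$ are upper sets, and $\pi_l$ takes three values on them. So $C$ is a chain.

For consecutive elements $k\prec k'$ of $C$, the edge $1_{[k,k']}$ has $d_l=c_k+c_{k'}\in\{0,\pm1\}$. Thus the signs $c_k$ alternate. If $k\prec k'\prec k''$ were consecutive in $C$, the edges $1_{\{k'\}}$ and $1_{[k,k'']}$ would give opposite signs of $d_{k'}d_l$, contrary to Step 3. Hence $C=\{i,j\}$ with $i\prec j$, and after reflecting $\pi_l$ if necessary,

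$$\pi_l=\pi_j-\pi_i .$$

Suppose that a third element $k\in J$ is comparable with $i$ or $j$. Then $k\prec j$ or $k\succ i$. Reflecting all coordinates in $J$ reverses the order and exchanges the roles of $i$ and $j$, so we may assume $k\prec j$. There are two cases.

If $k\prec i$, the edges given by $\{j\}$, $[k,i]$ and $[k,j]$ have, respectively,

$$d_jd_l=1,\qquad d_kd_l=-1,\qquad d_kd_j=1 .$$

This contradicts (9) for the independent set $\{j,k,l\}$.

If $k\not\prec i$, the edges given by $\{i\}$, $[k,j]$ and $[i,j]\cup[k,j]$ have, respectively,

$$d_id_l=-1,\qquad d_kd_l=1,\qquad d_id_k=1 .$$

This contradicts (9) for the independent set $\{i,k,l\}$.

Thus $\{i,j\}$ is a connected component of $J$. Distinct coordinates $l$ belong to distinct components, since we have removed repetitions. The triple $(\pi_i,\pi_l,1-\pi_j)$ ranges over $\Delta_3$, independently of the other coordinates. The components not used in this way form an order polytope, and $D$ has the form (7).

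The triangle in (7) is a real exception. Part (e) of the Lemma shows that it has no universal vector with marginals $\sigma_iT$, since the three coordinates would have to have pairwise opposite signs. Its universal distribution is of a different kind. For simplices we can also decide the question for each single vector of variances.

**Theorem 2.** *Let $Q(\eta)=\max_{1\le i\le k}\eta_i$, and let $\sigma>0$ be given.*

(a) *A universal vector for $\mathcal G_\sigma$ exists if and only if $k\le3$.*

(b) *For $k=3$ one can take $Z=(0,Z_2,Z_3)$, where $(Z_2,Z_3)$ has the positive density*

$$\frac{\partial^3U}{\partial y_1\partial y_2\partial y_3}(0,-z_2,-z_3).$$

**Proof.** We use the sign conditions on mixed derivatives from the Williams–Daly–Zachary theorem of discrete choice (see [10]), proving what is needed. For $k\le2$ the polytope is equivalent to a point or to $[0,1]$. By part (a) of the Lemma, it remains to consider $k=3$ and $k=4$.

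For $0<\theta<k$ define the smooth function $\lambda=\lambda(y,\theta)$ by

$$\sum_ip_i=\theta,\qquad p_i=S'_{\sigma_i}(y_i-\lambda).$$

At $\theta=1$, the vector $p$ is the maximizer in (5), so $\nabla U=p$. Put

$$r_i=\sqrt{(y_i-\lambda)^2+\sigma_i^2},\qquad g_i=S''_{\sigma_i}(y_i-\lambda)=\frac{2p_i(1-p_i)}{r_i},\qquad g=\sum_ig_i,\qquad H_B=\frac1g\prod_{i\in B}g_i .$$

Then $\partial\lambda/\partial y_j=g_j/g$ and $\partial\lambda/\partial\theta=-1/g$.

Let $j\notin B$, and let $\Gamma$ be a primitive of $\prod_{i\in B}g_i$ with respect to $\lambda$. We have $H_B=-\partial_\theta\Gamma(\lambda)$ and $H_{B\cup\{j\}}=\partial_{y_j}\Gamma(\lambda)$, and therefore $\partial_{y_j}H_B=-\partial_\theta H_{B\cup\{j\}}$. Denote partial derivatives of $U$ by subscripts. Starting from $U_{12}=-H_{\{1,2\}}$, we obtain at $\theta=1$

$$U_{123}=\partial_\theta H_{\{1,2,3\}},\qquad U_{1234}=-\partial^2_\theta H_{\{1,2,3,4\}}. \tag{11}$$

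The logarithmic derivative of $S''_{\sigma_i}$ at $y_i-\lambda$ is $\ell_i=3(1-2p_i)/r_i$. For $H=H_{\{1,\dots,k\}}$ this yields

$$\partial_\theta\log H=\frac1{g^2}\sum_{i<j}(\ell_ig_j+\ell_jg_i)=\frac6{g^2}\sum_{i<j}\frac{(1-p_i-p_j)(p_i+p_j-2p_ip_j)}{r_ir_j}. \tag{12}$$

Let $k=3$. At $\theta=1$ every term in (12) is positive, so $U_{123}>0$. Put $\Psi(z_2,z_3)=U_1(0,-z_2,-z_3)$. Comparison with the best vertex in (5) gives

$$p_j\big(\max_iy_i-y_j\big)\le\sum_i\sigma_i. \tag{13}$$

Hence $\Psi\to0$ when either argument tends to $-\infty$, and $\Psi\to1$ when both tend to $+\infty$. So $\Psi$ is the distribution function of a vector $(Z_2,Z_3)$ with the stated density.

As $z_3\to\infty$, the maximizer in (5) tends to the maximizer on the edge $p_3=0$. Thus $Z_2\sim(\sigma_1+\sigma_2)T$, and similarly $Z_3\sim(\sigma_1+\sigma_3)T$. In particular $Z=(0,Z_2,Z_3)$ is integrable. Further,

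$$\frac{\partial}{\partial y_1}EQ(y+Z)=\Psi(y_1-y_2,\,y_1-y_3)=U_1(y),$$

because adding a constant to all $y_i$ does not change $\nabla U$. As $y_1\to\infty$, both $EQ(y+Z)-y_1$ and, by (5) and (13), $U(y)-y_1$ tend to zero. This proves (3).

Let $k=4$. If $Z$ were universal, we would have

$$U_1(y)=P(Z_j-Z_1\le y_1-y_j,\ j=2,3,4),$$

and hence $U_{1234}\le0$ everywhere. Fix $y_1,y_2$ and let $y_3,y_4\to-\infty$. Near $\theta=1$, the function $\lambda$ and its derivatives in $\theta$ converge to those of the problem with rows $1,2$ only. The quantities $g_3,g_4$ tend to zero, and so do the first two derivatives of $\log g_3$ and $\log g_4$ in $\theta$. By (11),

$$\frac{U_{1234}}{g_3g_4}\to-\partial^2_\theta\tilde H\big|_{\theta=1},$$

where $\tilde H$ is the function $H$ of the two-row problem. By (12) with $k=2$, the derivative $\partial_\theta\tilde H$ equals $1-\theta$ times a positive smooth function. The limit is therefore positive, a contradiction.

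**Remark 2.** In the language of discrete choice, the marginal moment model [12] with positive variances is a random utility model exactly when there are at most three alternatives.

If the correlations are prescribed as well, almost none of the structures (7) survives.

**Theorem 3.** *Let $\mathcal G$ consist of the distributions with mean $\mu$ and covariance matrix $\Sigma$. A universal vector exists for every positive definite $\Sigma$ if and only if $D$ is a point or a segment.*

**Proof.** For $d\ne0$, the variable $d^T\zeta$ can have any centred distribution with variance $d^T\Sigma d$. Indeed, if $\xi$ has such a distribution, add to $\xi\,\Sigma d/(d^T\Sigma d)$ an independent centred vector with the remaining covariance. Hence $Z=T\,\Sigma d/\sqrt{d^T\Sigma d}$ is universal for a segment with edge $d$. For a point, take $Z=0$.

For general $D$, the same observation gives part (b) of the Lemma with $\sqrt{d^T\Sigma d}$ in place of $|d|_\sigma$. Writing $\zeta=\Sigma^{1/2}\xi$ shows that $U$ is continuous in $\Sigma$. The proof of part (c) then yields a universal vector for $\Sigma=aa^T$, for every $a\ne0$.

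After a linear change of coordinates, this is the class $\mathcal G_\sigma$ with $\sigma=e_1$. Step 2 of the proof of Theorem 1 uses only this class, and it shows that $a^T\pi$ takes at most two values on the vertices. A generic $a$ separates all vertices, so there are at most two.

For the class $\mathcal G_I$, a universal distribution can lie in the class itself. The sufficiency in the next theorem is the known supermodular case (cf. [8]). The theorem shows that, up to signs, there is no other case.

**Theorem 4.** *Let $h>0$ be given. The class $\mathcal G_I$ contains a universal distribution if and only if there are signs $\epsilon_1,\dots,\epsilon_m$ such that*

$$\epsilon_i\epsilon_jd_id_j\ge0\qquad\text{for all }i,j\text{ and all edges }d\text{ of }D. \tag{14}$$

*In that case one can take the distribution with mass $\frac12$ at each of the two corners $\mu\pm(\epsilon_ih_i)_{1\le i\le m}$.*

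**Proof.** Let $Z$ be universal, with $|Z_i|\le h_i$. By part (a) of the Lemma, for every edge

$$E|d^TZ|=\sup_{G\in\mathcal G_I}E_G|d^T\zeta|=\sum_ih_i|d_i| .$$

Thus $|d^TZ|=\sum h_i|d_i|$ almost surely. Choose an outcome for which this holds for all edges. The signs of its coordinates, chosen arbitrarily at zero coordinates, satisfy (14).

Conversely, change signs so that all $\epsilon_i=1$. By (10), the mixed second derivatives of $Q$ are nonnegative, so $Q$ is supermodular. Given $\zeta$, replace each $\zeta_i$ by a variable with values $\pm h_i$ and conditional mean $\zeta_i$. By convexity, this does not decrease $EQ(y+\zeta)$. The new marginals are symmetric. Among vectors with given marginals, the comonotone one maximizes the expectation of a supermodular function [16], and here it is the stated two-point vector.

**Example.** Take two rows with penalties $0<q_1\le q_2$ for an excess, and allow free transfers from the first row to the second. Then

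$$D=\{\pi:0\le\pi_1\le q_1,\ \pi_1\le\pi_2\le q_2\}.$$

Condition (14) holds, so $\mathcal G_I$ always contains a universal distribution.

If $q_1=q_2$, then $D$ is a dilated order polytope. For $\mathcal G_\sigma$, the rule (2) is then exactly the $t$-contamination of $F$ by the distribution of $\mu-T\sigma$, which is concentrated on a line. If $q_1<q_2$, the coordinate $\pi_2$ takes three values on the vertices, and for some positive variances no universal distribution exists.

The cost $\max(\eta_1,\eta_2,\eta_3)$ behaves in the opposite way. It has a universal distribution for every $\mathcal G_\sigma$ with $\sigma>0$, but it violates (14). The cost $\max(0,\eta_1,\eta_2,\eta_3)$ satisfies the condition of neither Theorem 1 nor Theorem 4.

Whenever a universal distribution exists, the whole family of problems (2), including the minimax problem at $t=1$, is a family of ordinary stochastic programs. The formulas of [3] then apply with $G=G^*$, under their regularity assumptions.

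The necessity statements have two limits. They concern the identity (3) on all of $\mathbb R^m$, and a distribution may represent the worst case on a smaller set $A\mathcal X$ without being universal. Also, Theorem 1 classifies the structures that work for all variances. For one fixed vector of variances, the simplices are settled by Theorem 2, but a classification of all polytopes is not obtained here.
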